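# A Short Convergence Proof for the Inertial Proximal Point Algorithm for Quasi-convex Pseudo-monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Izuchukwu, Ogwo and Shehu proved the convergence of an inertial proximal point algorithm, with inertial parameter in $(-1,1/3)$ and suitably restricted step size, for pseudo-monotone equilibrium problems. The bifunction is strongly quasi-convex in its second argument and satisfies semicontinuity conditions and a Lipschitz-type condition with a sufficiently small constant. We give a short, self-contained proof of this theorem. The solution is the limit of a sequence of best responses whose steps shrink geometrically. One midpoint comparison and one sum of two squares then give convergence of the algorithm for both signs of the inertial parameter. The proof uses no case distinction, cluster point argument or KKM-type theorem. It holds in real Hilbert spaces, allows a somewhat larger interval of step sizes, and yields an $R$-linear rate without an error bound assumption.

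**Keywords** Equilibrium problems · Proximal point algorithms · Inertial extrapolation · Strong quasi-convexity · Linear convergence

**Mathematics Subject Classification** 90C26 · 90C33 · 47J25 · 65K15

## 1 Introduction

Let $K$ be a nonempty, closed and convex subset of a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$. The equilibrium problem asks for $\bar x\in K$ satisfying

$$f(\bar x,y)\ge 0,\quad \forall\, y\in K. \tag{1}$$

We write $S$ for the set of its solutions.

Problem (1) goes back to Fan (1972) and covers minimization problems, variational inequalities and Nash equilibria (see Blum and Oettli 1994). Moudafi (1999) adapted the proximal point algorithm of Martinet (1970) and Rockafellar (1976) to it in the convex setting. Iusem and Lara (2022) replaced convexity of $f(x,\cdot)$ by strong quasi-convexity. Izuchukwu et al. (2024) added an inertial step to their method and allowed the inertial parameter $\theta$ to be negative. The main result of that paper is convergence in $\mathbb R^n$ to the solution of (1), stated as Theorem 3.10 for $0\le\theta<1/3$ and as Theorem 3.14 for $-1<\theta<0$. This is the result that we reprove.

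Related methods on affine subspaces were studied by Grad et al. (2024), who combined inertia with relaxation, and by Tran (2025), who used two inertial steps. The most elementary analyses known to us are those of Després and Pischke (2026a, b). Their first paper treats the method without inertia in Hadamard spaces. The second treats the method of Grad et al. (2024), with nonnegative inertia, on Hadamard manifolds, and discusses its extension to Hilbert spaces. Both avoid compactness and joint lower semicontinuity in the convergence argument and give explicit sublinear estimates. They obtain the existence of a solution from a Knaster–Kuratowski–Mazurkiewicz (KKM) lemma.

## 2 Motivation

The proof of Izuchukwu et al. (2024) imports an existence theorem and a proximal inequality from Iusem and Lara (2022). It then distinguishes which of $f(y_k,x_{k+1})$ and $f(y_k,\bar x)$ is larger, and treats the two signs of $\theta$ separately. This leads to four Lyapunov sequences. They show that the iterates are bounded and that the steps vanish, after which a further argument identifies the cluster points. Tran (2025) also uses the two alternatives and a cluster point argument. Després and Pischke (2026a, b) dispense with cluster points, but a complete proof along their lines still rests on KKM theory, and their inertial method covers neither negative $\theta$ nor a general convex $K$.

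**Our Contribution** Under Assumptions 4.1 and 4.4 below, which are weaker than those of Izuchukwu et al. (2024), the proof reduces to three short computations.

1. *Existence.* The Lipschitz-type condition, already a hypothesis of the theorem, makes the classical best-response iteration a Cauchy sequence. This replaces the existence theory for equilibrium problems (Proposition 4.3).
2. *The proximal step.* Both values $f(y_k,x_{k+1})$ and $f(y_k,\bar x)$ obey the same upper bound, so a single inequality holds at every iteration (Lemma 4.6).
3. *The inertial step.* A single sum of two squares decreases by at least a fixed multiple of $\|x_{k+1}-\bar x\|^2$, whatever the sign of $\theta$. Summation finishes the proof (Theorem 4.7).

Several ingredients are known. Lemma 3.2 is due to Lara (2022) in $\mathbb R^n$ and to Nam and Sharkansky (2024) in reflexive spaces, and we follow the coercivity argument of the latter. The inequality in Lemma 4.6 is (17) of Izuchukwu et al. (2024), where it is one of two alternatives, obtained following Iusem and Lara (2022). Our Lyapunov function, once expanded, is of the type used by Alvarez and Attouch (2001), and the combination $x_k-\theta x_{k-1}$ appears, up to scaling, in the heavy-ball analysis of Ghadimi et al. (2015). Conditions of the form (8) below are familiar for relaxed inertial iterations (Attouch and Cabot 2020), and Maulén et al. (2022) prove linear convergence of such iterations for quasi-contractions. What we believe to be new is the existence argument in this setting and the combination of these ingredients into one proof without cases.

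**Outline** Section 3 collects the elementary facts that we use. Section 4 contains the proof and the linear rate. Section 5 compares the step size conditions on an example, and Section 6 concludes.

## 3 Preliminaries

Expanding the squares shows that, for all $u,v\in H$ and $t\in\mathbb R$,

$$\|(1-t)u+tv\|^2=(1-t)\|u\|^2+t\|v\|^2-t(1-t)\|u-v\|^2, \tag{2}$$

$$\|u-tv\|^2=(1-t)\big(\|u\|^2-t\|v\|^2\big)+t\|u-v\|^2. \tag{3}$$

**Definition 3.1** A function $h:H\to\mathbb R$ is *strongly quasi-convex* with modulus $\gamma>0$ if, for all $u,v\in H$ and $t\in[0,1]$,

$$h((1-t)u+tv)\le\max\{h(u),h(v)\}-t(1-t)\frac{\gamma}{2}\|u-v\|^2. \tag{4}$$

A bifunction $f$ is *pseudo-monotone* on $K$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in K$.

**Lemma 3.2** *Let $h:H\to\mathbb R$ be lower semicontinuous and strongly quasi-convex with modulus $\gamma>0$.*

(i) *For every $y\in H$ and $\alpha\ge0$, the function $h+\alpha\|\cdot-y\|^2$ attains its minimum on $K$.*

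(ii) *If $u$ minimizes $h$ on $K$, then $h(z)\ge h(u)+\frac\gamma8\|z-u\|^2$ for all $z\in K$.*

*Proof* (i) The sublevel sets of $h$ are closed and convex. Hence $h$ and $h+\alpha\|\cdot-y\|^2$ are weakly lower semicontinuous, and attain their minima on nonempty, bounded, closed and convex sets. (In $\mathbb R^n$ this is the Weierstrass theorem.) It therefore suffices to show that $h$ is coercive on $K$. Fix $a\in K$, and let $m$ be the minimum of $h$ on $\{z\in K:\|z-a\|\le1\}$. For $z\in K$ with $r=\|z-a\|>1$, inequality (4) with $t=1/r$ gives

$$m\le\max\{h(a),h(z)\}-\frac\gamma2(r-1).$$

Thus $h(z)\to\infty$ as $r\to\infty$.

(ii) By (4), $h(u)\le h\big(\frac{u+z}2\big)\le h(z)-\frac\gamma8\|z-u\|^2$. □

## 4 Main Results

We keep the labels of Izuchukwu et al. (2024) for the hypotheses on $f$.

**Assumption 4.1**

- (A1) $f(x,\cdot)$ is lower semicontinuous and $f(\cdot,x)$ is upper semicontinuous, for each $x\in H$.
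- (A2) $f$ is pseudo-monotone on $K$.
- (A4) $f(x,\cdot)$ is strongly quasi-convex with modulus $\gamma>0$, for each $x\in H$.
- (A5) For some $\eta>0$ and all $x,y,z\in H$,
$$f(x,z)\le f(x,y)+f(y,z)+\eta\big(\|x-y\|^2+\|y-z\|^2\big).$$
- (A6′) $\gamma>8\eta$.

**Remark 4.2** The original hypotheses include joint lower semicontinuity of $f$, labelled (A3), and the inequality $\gamma>12\eta$, labelled (A6). They therefore imply Assumption 4.1. As Iusem and Lara (2022) observed, $f(x,x)=0$ for $x\in K$: (A5) with $x=y=z$ gives $f(x,x)\ge0$, and then (A2) gives $f(x,x)\le0$.

The method is the following. Its subproblems have solutions by Lemma 3.2(i), and any solution may be selected.

**Algorithm 1** (Izuchukwu et al. 2024) Fix $\theta\in(-1,1)$, $\beta>0$ and $x_0,y_0\in H$. For $k=0,1,2,\dots$, select

$$x_{k+1}\in\operatorname*{arg\,min}_{x\in K}\Big\{f(y_k,x)+\frac1{2\beta}\|x-y_k\|^2\Big\}. \tag{5}$$

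Stop if $x_{k+1}=y_k$. Otherwise put $y_{k+1}=x_{k+1}+\theta(x_{k+1}-x_k)$.

**Proposition 4.3** *Under Assumption 4.1, $S$ consists of exactly one point $\bar x$.*

*Proof* Take $u_0\in K$, let $u_{j+1}$ minimize $f(u_j,\cdot)$ on $K$, and put $s_j=\|u_{j+1}-u_j\|$. By Lemma 3.2, these points exist and

$$f(u_j,z)\ge f(u_j,u_{j+1})+\frac\gamma8\|z-u_{j+1}\|^2,\quad\forall\,z\in K. \tag{6}$$

It follows that

$$\frac\gamma8s_{j+1}^2-\eta\big(s_j^2+s_{j+1}^2\big)\le f(u_{j+1},u_{j+2})\le-\frac\gamma8s_{j+1}^2. \tag{7}$$

Indeed, the left inequality is (6) with $z=u_{j+2}$, combined with (A5) for $(u_j,u_{j+1},u_{j+2})$. The right inequality is (6) at index $j+1$ with $z=u_{j+1}$.

By (7), $s_{j+1}^2\le\frac{4\eta}{\gamma-4\eta}s_j^2$, and the factor is less than $1$ by (A6′). So $\sum_j s_j<\infty$, and $\{u_j\}$ converges to some $\bar x\in K$. By (7) again, $f(u_j,u_{j+1})\to0$. Letting $j\to\infty$ in (6) and using upper semicontinuity, we get

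$$f(\bar x,z)\ge\frac\gamma8\|z-\bar x\|^2,\quad\forall\,z\in K.$$

Hence $\bar x\in S$. If also $z\in S$, then $f(\bar x,z)\le0$ by (A2), so $z=\bar x$. □

### 4.1 Convergence Analysis for Both Signs of the Inertial Parameter

**Assumption 4.4** The parameters satisfy

$$-1<\theta<\frac13\qquad\text{and}\qquad\frac1{\gamma-8\eta}<\beta\le\frac{1-3\theta}{4\eta(1-\theta)^2}.$$

Since $1-3\theta=(1-\theta)^2-\theta(1+\theta)$, the two bounds on $\beta$ say exactly that

$$\sigma:=\frac{(\gamma-8\eta)\beta-1}{2}>0\qquad\text{and}\qquad\kappa:=\frac{\theta(1+\theta)}{(1-\theta)^2}\le1-4\eta\beta. \tag{8}$$

**Remark 4.5** Izuchukwu et al. (2024) impose the same lower bound on $\beta$. For $0\le\theta<1/3$ they require $\beta<\frac{1-3\theta}{4\eta(1-\theta)}$, which implies our upper bound because $0<1-\theta\le1$. For $-1<\theta<0$ they require $\beta<\frac1{4\eta}$, which implies it because then $\kappa<0<1-4\eta\beta$. Thus Theorem 4.7 below contains both their Theorem 3.10 and their Theorem 3.14.

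**Lemma 4.6** *Under Assumptions 4.1 and 4.4, every step of Algorithm 1 satisfies*

$$(1+\sigma)\|x_{k+1}-\bar x\|^2+(1-4\eta\beta)\|x_{k+1}-y_k\|^2\le\|y_k-\bar x\|^2. \tag{9}$$

*Proof* Write $p=x_{k+1}$, $y=y_k$ and $w=\frac12(p+\bar x)\in K$. By (A2), $f(p,\bar x)\le0$, so (A5) gives

$$\max\{f(y,p),f(y,\bar x)\}\le f(y,p)+\eta\big(\|p-y\|^2+\|p-\bar x\|^2\big).$$

Compare $p$ with $w$ in (5), and apply (4) and (2) with $t=\frac12$:

$$\begin{aligned}
0&\le f(y,w)-f(y,p)+\frac1{2\beta}\big(\|w-y\|^2-\|p-y\|^2\big)\\
&\le\eta\|p-y\|^2+\Big(\eta-\frac\gamma8\Big)\|p-\bar x\|^2+\frac1{4\beta}\Big(\|y-\bar x\|^2-\|p-y\|^2-\frac12\|p-\bar x\|^2\Big).
\end{aligned}$$

Multiplication by $4\beta$ gives (9). □

**Theorem 4.7** *Let $K$ be a nonempty, closed and convex subset of a real Hilbert space, and let Assumptions 4.1 and 4.4 hold. Then Algorithm 1 either stops at the unique solution $\bar x$ of (1), or generates a sequence $\{x_k\}$ that converges to $\bar x$ in norm.*

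*Proof* If $x_{k+1}=y_k$, then (9) forces $x_{k+1}=\bar x$. Suppose that the algorithm does not stop. Put $e_k=x_k-\bar x$ and, for $k\ge1$,

$$d_k=x_k-x_{k-1},\qquad V_k=\|e_k-\theta e_{k-1}\|^2+\theta^2\|d_k\|^2.$$

For $k\ge1$ we have $y_k-\bar x=(1+\theta)e_k-\theta e_{k-1}$ and $x_{k+1}-y_k=d_{k+1}-\theta d_k$. Hence (3), (2) and (3), respectively, give

$$\begin{aligned}
V_k&=(1-\theta)\big(\|e_k\|^2-\theta\|e_{k-1}\|^2\big)+\theta(1+\theta)\|d_k\|^2,\\
\|y_k-\bar x\|^2&=(1+\theta)\|e_k\|^2-\theta\|e_{k-1}\|^2+\theta(1+\theta)\|d_k\|^2,\\
\|x_{k+1}-y_k\|^2&=(1-\theta)\big(\|d_{k+1}\|^2-\theta\|d_k\|^2\big)+\theta\|d_{k+1}-d_k\|^2.
\end{aligned}$$

Using the first two identities and then the third, we find

$$\begin{aligned}
\frac{V_{k+1}-V_k}{1-\theta}
&=\|e_{k+1}\|^2-\|y_k-\bar x\|^2+\kappa(1-\theta)\big(\|d_{k+1}\|^2-\theta\|d_k\|^2\big)\\
&=\|e_{k+1}\|^2-\|y_k-\bar x\|^2+\kappa\|x_{k+1}-y_k\|^2-\kappa\theta\|d_{k+1}-d_k\|^2.
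\end{aligned}$$

The last term can be dropped for either sign of $\theta$, because $\kappa\theta=\theta^2(1+\theta)/(1-\theta)^2\ge0$. By (8) and (9), what remains is at most $-\sigma\|e_{k+1}\|^2$. With $\delta=(1-\theta)\sigma>0$, this reads

$$V_{k+1}+\delta\|x_{k+1}-\bar x\|^2\le V_k,\quad\forall\,k\ge1. \tag{10}$$

Since $V_k\ge0$, summation gives $\delta\sum_{k\ge2}\|x_k-\bar x\|^2\le V_1$. Therefore $x_k\to\bar x$. □

### 4.2 Linear Rate of Convergence

Izuchukwu et al. (2024, Theorem 3.16) give a linear rate for $\theta=0$ under an additional error bound. Inequality (10) removes both restrictions.

**Theorem 4.8** *Under the hypotheses of Theorem 4.7, every infinite sequence generated by Algorithm 1 converges $R$-linearly. With $V_1$ and $\delta$ as above,*

$$\|x_{k+1}-\bar x\|^2\le\frac{V_1}{\delta}\Big(\frac4{4+\delta}\Big)^{\lfloor(k-1)/2\rfloor},\quad\forall\,k\ge1.$$

*Proof* Since $|\theta|<1$, we have $V_{k+2}\le4\big(\|e_{k+2}\|^2+\|e_{k+1}\|^2\big)$. Two applications of (10) give

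$$V_k\ge V_{k+2}+\delta\big(\|e_{k+1}\|^2+\|e_{k+2}\|^2\big)\ge\Big(1+\frac\delta4\Big)V_{k+2}.$$

Iterate this inequality, and use $V_2\le V_1$ and $\delta\|e_{k+1}\|^2\le V_k$. □

**Remark 4.9**

(a) Theorem 4.7 provides the extension to Hilbert spaces proposed in Izuchukwu et al. (2024, Remark 3.17(a)). The obstacle named there, existence of the solution, was already removed by Després and Pischke (2026a, Theorem 3.9) by means of the KKM lemma.

(b) As an existence result, Proposition 4.3 is less general than that theorem and than Iusem and Lara (2022, Proposition 3.1), which do not need (A5) or (A6′). Nothing is lost here, since the original convergence theorem assumes (A5) and (A6).

## 5 Illustrative Example

We compare the step size conditions by exact computation. On any real Hilbert space, let

$$f(x,y)=h(y)-h(x)+\langle x,y-x\rangle .$$

With $h=5\|\cdot\|^2$, this has the form of the test problem of Izuchukwu et al. (2024). The bifunction is continuous, and $f(x,y)+f(y,x)=-\|x-y\|^2$, so (A1) and (A2) hold. Each $f(x,\cdot)$ is strongly convex with modulus $10$, so (A4) holds with $\gamma=10$. Finally,

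$$f(x,z)-f(x,y)-f(y,z)=\langle x-y,z-y\rangle,$$

so (A5) holds with $\eta=1/2$. Table 1 lists the step sizes covered for these constants.

**Table 1** Admissible values of $\beta$ for $\gamma=10$ and $\eta=1/2$

| $\theta$ | Izuchukwu et al. (2024) | Assumption 4.4 |
|---|---|---|
| $-1/3$ | $(1/6,\,1/2)$ | $(1/6,\,9/16]$ |
| $0$ | $(1/6,\,1/2)$ | $(1/6,\,1/2]$ |
| $1/5$ | $(1/6,\,1/4)$ | $(1/6,\,5/16]$ |
| $1/4$ | none | $(1/6,\,2/9]$ |

For $\theta=0$, Després and Pischke (2026a) already cover both endpoints of the interval, with a sublinear rate.

## 6 Conclusion

The convergence theorem of Izuchukwu et al. (2024), including existence and uniqueness of the solution, follows from the three inequalities (7), (9) and (10). Beyond algebra, the proof uses only completeness and the Weierstrass theorem, the latter in its weak form when the dimension is infinite. Under Assumptions 4.1 and 4.4, it gives $R$-linear convergence in every real Hilbert space. It does not address the question, raised by those authors, of inertial parameters $\theta\ge1/3$.
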